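# On the uniform admissibility of unbiased strategies for estimating causal effects under network interference

Claude

*Autonomous unpublished manuscript*

**Abstract:** An experimenter chooses both a design and an estimator. The pair is *uniformly admissible* if no other pair has a mean squared error that is never larger and sometimes smaller. We show that under network interference, exact unbiasedness and uniform admissibility can be obtained together at no first-order cost. On a network of $n$ units with bounded degrees, take any exposure mapping, any design, and any linear estimator that is root-$n$ consistent uniformly over outcomes with bounded second moment. Then there is a design and an unbiased linear estimator whose root mean squared error is larger by at most $O(1/n)$, simultaneously for all bounded potential outcomes. This pair is uniformly admissible among all designs and all estimators, including outcome-adaptive designs and biased or nonlinear estimators.

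The construction rests on a size-biasing transformation, which turns optimality among unbiased linear strategies into admissibility among all strategies. We also give a polynomial-time design that makes the Horvitz–Thompson (H-T) estimator uniformly admissible and root-$n$ consistent on every large bounded-degree network. In contrast, the classical fixed-size H-T strategy with full support is uniformly admissible only when its inclusion probabilities are equal.

**Keywords and phrases:** causal inference; network interference; uniform admissibility; complete class; Horvitz–Thompson estimator; unbiased ratio estimator.

## 1. Introduction, Summary and Related work

### *1.1. Motivation*

Karwa and Airoldi (2023) look for estimators of network causal effects that are both unbiased and admissible. They hold the design fixed and compare linear estimators. They leave open two stronger problems: admissibility among all estimators, and uniform admissibility of design–estimator pairs.

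Under interference the second problem is the one an experimenter faces, since the design determines how many units reach the exposures of interest. Three difficulties arise. (a) Admissible procedures tend to be Bayes procedures, and Bayes procedures tend to be biased. (b) Once the design may vary, every assignment used by a Bayes procedure must have exactly the same posterior risk. (c) Admissibility says nothing about precision, as constant estimators show.

The useful question is therefore whether an experimenter can insist on unbiasedness and uniform admissibility and still do as well as the procedure they would otherwise have used. We show that, to first order, they can.

### *1.2. Summary of contributions*

1. *Comparison with all strategies:* We give a geometric condition under which a linear strategy cannot be dominated by any design and estimator (Theorem 3.1). We also show that nonlinear estimators and adaptive designs attain no quadratic risk bound beyond those of linear strategies (Theorem 3.2).
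2. *Size-biasing:* Every strategy of minimum integrated variance among unbiased linear strategies becomes uniformly admissible after one explicit reweighting. The reweighting preserves unbiasedness exactly (Theorem 4.1). This holds on every network.
3. *Asymptotic completeness:* Our main result, Theorem 5.1, shows that on bounded-degree networks every root-$n$ linear strategy is matched, up to $O(1/n)$ in root mean squared error, by an unbiased and uniformly admissible one.
4. *The H-T estimator:* We give a condition on two weighted exposure counts that implies uniform admissibility (Theorem 6.1). We show that a fixed sample size is not enough (Theorem 6.2). Finally, we construct uniformly admissible root-$n$ H-T strategies in polynomial time (Theorem 6.3).

### *1.3. Related Work*

Uniform admissibility was introduced in survey sampling by Joshi (1966), who proved it for the sample mean. Godambe (1969), Ericson (1970), Scott (1975) and Meeden and Ghosh (1983) developed the theory. Sekkappan and Thompson (1975) proved it for the fixed-size H-T strategy when competing designs must have the same inclusion probabilities. Theorem 6.2 shows that this restriction cannot be dropped.

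In causal inference, the closest result is that of Sudijono et al. (2026). For binary outcomes without interference, they prove admissibility of several specific pairs, including balanced complete randomization with the difference in means. Their paper and Hull (2026) also find minimax pairs. Under interference, Kandiros et al. (2026) and Karwa and Airoldi (2026) bound the minimax risk over all designs and estimators. Those bounds concern the worst case, whereas we compare entire risk functions. We know of no earlier result on uniform admissibility under network interference.

We use several existing ideas. Karwa and Airoldi (2026) develop the view of an experiment as constrained sampling of potential outcomes, and conflicts between exposures come from Kandiros et al. (2024). Section 3 combines the method of Blyth (1951) with Poisson summation for lattice Gaussians, as in Banaszczyk (1993). Gaussian priors for finite populations go back to Aggarwal (1959), and admissibility within a linear class is treated by LaMotte (1982). Section 4 uses the duality of Elfving (1952) and the device by which Lahiri (1951) and Midzuno (1952) make a ratio estimator unbiased. What is new there is that a particular choice of ratio also gives uniform admissibility.

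## 2. Potential Outcomes and Estimation strategies under Network Interference

There are $n$ units and a known undirected interference graph. Every assignment $\mathbf z\in\{0,1\}^n$ is allowed. Following Manski (2013) and Aronow and Samii (2017), the outcome of unit $i$ depends only on its treatment–exposure combination $D_i(\mathbf z)$. This is an arbitrary function of the treatments in the closed neighborhood of $i$. Let $\Delta$ be the largest size of a closed neighborhood.

Fix two distinct combinations $d_1,d_0$, each attainable by every unit. The estimand is
$$\theta=\frac1n\sum_{i=1}^n\{Y_i(d_1)-Y_i(d_0)\}.$$

Call $k=(i,j)$, with $j\in\{0,1\}$, a *cell*. There are $N=2n$ cells. Put $y_{(i,1)}=Y_i(d_1)$ and $y_{(i,0)}=-Y_i(d_0)$, so that $n\theta=\mathbf 1^\top y$. The parameter space is $\mathbb R^N$. An assignment *reveals* the cells
$$S(\mathbf z)=\{(i,j):D_i(\mathbf z)=d_j\}.$$
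We write $\mathbb R^S$ for the vectors supported on $S$, and $y_S$ for $y$ with its entries outside $S$ set to zero.

**Definition 1** (Strategy). *A strategy has finitely many branches $\omega$. Each has an assignment $\mathbf z_\omega$, a probability $q_\omega(y)$, and an estimate $\delta_\omega(y)$ of $n\theta$. Both functions depend on $y$ only through $y_{S(\mathbf z_\omega)}$, and $\sum_\omega q_\omega(y)=1$. The risk is*
$$R(y)=n^2\,\mathrm{MSE}(y)=\sum_\omega q_\omega(y)\{\delta_\omega(y)-\mathbf 1^\top y\}^2 .$$

Ordinary designs have constant $q_\omega$. Sequential designs are covered by taking the final assignment as the branch. Extra randomness in an estimator can be averaged out by Jensen's inequality. We assume no measurability.

**Definition 2** (Admissibility). *A strategy with risk $R$ is* uniformly admissible *if every strategy with $R'\le R$ on $\mathbb R^N$ has $R'=R$. It is* weakly admissible *if no strategy has $R'\le cR$ on $\mathbb R^N$ for a constant $c<1$.*

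A competitor might also use outcomes observed under exposures other than $d_1,d_0$. Fixing those outcomes at arbitrary values turns it into a strategy as above. Uniform admissibility therefore extends to such competitors.

Let $\mathcal W=\bigcup_{\mathbf z}\mathbb R^{S(\mathbf z)}$.

**Definition 3** (Linear strategy). *A linear strategy is a random vector $W$ with finitely many values in $\mathcal W$, whose law does not depend on $y$. One draws $W$, runs an assignment revealing its support, and reports $\hat\theta=W^\top y/n$.*

Its risk is $y^\top M(W)y$, where
$$M(W)=\mathbb E(W-\mathbf 1)(W-\mathbf 1)^\top .$$
It is unbiased if and only if $\mathbb EW=\mathbf 1$. The estimator of Horvitz and Thompson (1952) has $W_k=I\{k\in S(\mathbf Z)\}/\pi_k$, where $\pi_k=P(k\in S(\mathbf Z))$.

If two values of $W$ share an assignment, averaging them lowers $M(W)$. A uniformly admissible linear strategy is therefore an ordinary design with an estimator $\sum_iw_i(\mathbf Z)Y_i^{obs}$.

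For a positive semidefinite matrix $\Sigma$, write $\langle u,w\rangle_\Sigma=u^\top\Sigma w$ and $\|w\|_\Sigma^2=w^\top\Sigma w$. Sections 3 and 4 use only two facts: every cell can be revealed, and no assignment reveals all cells. They apply to survey sampling as well.

## 3. Linear strategies in the class of all strategies

The first result reduces uniform admissibility to a finite-dimensional minimization. All proofs are in the appendices.

**Theorem 3.1.** *Let $\Sigma\succ0$ and $v^\top\mathbf 1=1$. Suppose every value of the linear strategy $W$ minimizes $\|w-\mathbf 1\|_\Sigma^2$ over $\{w\in\mathcal W:v^\top w=1\}$. Then $W$ is uniformly admissible.*

Such a strategy is generalized Bayes for a Gaussian prior that is flat in the direction $v$. A continuous prior would exclude improvements only up to null sets. The proof instead uses priors on a lattice through the point where an improvement is claimed. The same priors give the next result.

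**Theorem 3.2.** *Let $A$ be symmetric. If some strategy has $R(y)\le y^\top Ay$ for all $y$, then some linear strategy has $M(W)\preceq A$.*

## 4. A new class of unbiased and uniformly admissible strategies

Fix $\Sigma\succ0$ and minimize the integrated variance $\operatorname{tr}\{\Sigma M(W)\}$ over unbiased linear strategies. A minimizer need not be uniformly admissible, because some of its assignments may be more informative than others. The following transformation removes this imbalance.

**Theorem 4.1** (Size-biasing). *A minimizer $W$ exists. For any minimizer, put*
$$\tau=\operatorname{tr}\{\Sigma M(W)\},\qquad L(w)=\frac12\left(1+\frac{\|w-\mathbf 1\|_\Sigma^2}{\tau}\right).$$
*Let $W^*$ take the value $w/L(w)$ with probability $L(w)P(W=w)$. Then $W^*$ is unbiased and uniformly admissible, and*
$$\mathbb E\,W^*W^{*\top}=\mathbb E\{WW^\top/L(W)\}.\tag{1}$$

By (1), the transformation costs little when $L$ is never much below one. For a weakly admissible strategy, $\Sigma$ can be chosen to ensure this.

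**Theorem 4.2.** *Let $W$ be a weakly admissible unbiased linear strategy. For every $\varepsilon>0$ there is an unbiased, uniformly admissible linear strategy $W^*$ with $M(W^*)\preceq M(W)+\varepsilon I$.*

## 5. Asymptotic completeness under network interference

We can now state the main result.

**Theorem 5.1.** *Suppose some strategy has $R(y)\le y^\top Ay$ for all $y$, and let $\rho=\lambda_{\max}(A)$. Then there is an unbiased, uniformly admissible linear strategy whose mean squared error satisfies*
$$\sqrt{\mathrm{MSE}^*(y)}\;\le\;\frac{\sqrt{y^\top Ay}}{n}+\frac{100(\Delta^2\rho+\Delta^9)}{n}\,\|y\|_\infty\qquad\text{for all }y\in\mathbb R^N.\tag{2}$$
*If the given strategy is linear and unbiased, the constant $100(\Delta^2\rho+\Delta^9)$ may be replaced by $4q^{3/2}+2\sqrt{\rho q}$. Here $q$ is the number of cells within graph distance six of any one chosen unit.*

For a linear strategy we take $A=M(W)$, so the first term in (2) is its exact root mean squared error. The condition $\rho=O(1)$ then says that its MSE is $O(1/n)$ uniformly over outcomes with bounded second moment.

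**Corollary 1.** *Consider a sequence of networks and linear strategies with $\Delta$ and $\rho$ bounded. There are unbiased, uniformly admissible linear strategies such that*
$$\sup_{\|y\|_\infty\le1}\;n\{\mathrm{MSE}^*(y)-\mathrm{MSE}(y)\}=O(n^{-1/2}).$$

The proof modifies the given strategy near a bounded number of units, and then applies Theorem 4.2. The first modification removes the bias.

**Lemma 5.1.** *Let $W$ be linear with $M(W)\preceq A$, and let $\rho=\lambda_{\max}(A)$. There is an unbiased linear strategy whose risk satisfies*
$$\sqrt{\widetilde R(y)}\le\sqrt{y^\top Ay}+30\Delta^2\rho\,\|y\|_\infty .$$

The second forces the design always to reveal one member of a set of mutually incompatible cells. No strategy can improve on the result by a constant factor.

**Lemma 5.2.** *Let $W$ be linear and unbiased, with risk $R$. Let $K$ be the set of cells within distance six of a chosen unit. Put $q=|K|$ and $\beta=\sup\{\sqrt{R(y)}:y\in\mathbb R^K,\ \|y\|_\infty\le1\}$. There is a weakly admissible unbiased linear strategy whose risk satisfies*
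$$\sqrt{R^\circ(y)}\le\sqrt{R(y)}+(3q^{3/2}+2\beta)\|y\|_\infty .$$

**Remark 1.** The usual strategies have bounded $\rho$ when $\Delta$ is bounded. Under a Bernoulli design with fixed treatment probability, the H-T risk matrix has at most $2\Delta^2$ nonzero entries per row. Hence $\rho\le2\Delta^2/\min_k\pi_k$. In each arm, the Hájek error is $n/\hat n$ times the H-T error for centered outcomes, where $\hat n$ is the sum of that arm's weights. The event $\hat n<n/2$ is exponentially unlikely, so $\rho$ is again bounded, if an empty arm is estimated by zero.

**Remark 2.** The order $1/n$ in (2) cannot be improved. Take a strategy that gives weight zero to unit 1. It has zero risk when $Y_1(d_1)=Y_1(d_0)=1$ and all other outcomes vanish. At that point, every unbiased linear strategy has
$$R=\mathbb EW_{(1,1)}^2+\mathbb EW_{(1,0)}^2\ge1/\pi_{(1,1)}+1/\pi_{(1,0)}\ge4 .$$

## 6. Uniform admissibility of the Horvitz–Thompson estimator

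### *6.1. Designs that maximize a weighted exposure count*

For an important class of designs, Theorem 4.1 has a closed form.

**Theorem 6.1.** *Let $P$ be a design with all $\pi_k>0$. Suppose there are $\lambda_k>0$ such that every assignment in its support maximizes $\sum_{k\in S(\mathbf z)}\lambda_k$ over all assignments. Put*
$$L(\mathbf z)=\frac{\sum_{k\in S(\mathbf z)}\lambda_k(1-\pi_k)}{\sum_k\lambda_k\pi_k(1-\pi_k)} .$$
*Then the design $L(\mathbf z)P(\mathbf z)$ with the estimator $\hat\theta_{HT}/L(\mathbf Z)$ is unbiased and uniformly admissible, where $\hat\theta_{HT}$ uses the original $\pi_k$. In particular, $(P,\hat\theta_{HT})$ is itself uniformly admissible if $\sum_{k\in S(\mathbf Z)}\lambda_k\pi_k$ is constant.*

To draw from the new design, choose a cell with probability proportional to $\lambda_k\pi_k(1-\pi_k)$. Then draw from $P$ conditionally on revealing that cell.

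Without interference, $\lambda_k=1$ covers complete randomization and stratified randomization with any allocation that leaves both arms nonempty in each stratum. It also covers every design with all propensities equal to $1/2$.

For independent assignment with arbitrary probabilities $p_i\in(0,1)$, take $\lambda_{(i,j)}=1/\{p_i(1-p_i)\}$. The new design picks one unit uniformly and replaces its coin by a fair coin. The estimator is a Hájek estimator with a pooled denominator:
$$\frac{\sum_iZ_iY_i^{obs}/p_i-\sum_i(1-Z_i)Y_i^{obs}/(1-p_i)}{\tfrac12\left\{\sum_iZ_i/p_i+\sum_i(1-Z_i)/(1-p_i)\right\}}.\tag{3}$$
This pair is exactly unbiased and uniformly admissible.

**Remark 3.** Consider the total treatment effect on disjoint cliques, with each clique assigned by its own fair coin. Exposure counts are random, yet Theorem 6.1 shows that the H-T strategy is uniformly admissible. The inadmissibility statement in Theorem 4.1 of Karwa and Airoldi (2023) therefore needs a further hypothesis. Our proofs use no result from that paper.

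### *6.2. Standard strategies that are dominated*

The reweighting in Theorem 6.1 cannot in general be omitted.

**Theorem 6.2.**

*(a) Without interference, the Bernoulli$(p)$ design with the H-T estimator is uniformly admissible if and only if $p=1/2$.*

*(b) Consider estimating the total of $N$ values when any $s$ of them may be observed, where $2\le s\le N-2$. Suppose the design gives positive probability to every sample of size $s$. The H-T strategy is uniformly admissible if and only if all inclusion probabilities are equal.*

*In both parts, when the condition fails, the strategy is not even weakly admissible.*

The positive half of (b) goes back to Joshi (1966). The negative half covers, for example, conditional Poisson and Sampford sampling. In that case Theorem 6.1 with $\lambda_k=1$ supplies an unbiased and uniformly admissible replacement.

### *6.3. An efficient construction on every bounded-degree network*

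Theorem 5.1 optimizes over all assignments. If a constant factor in variance is acceptable, a much simpler design suffices.

**Theorem 6.3.** *For every $\Delta$ there are constants $c,C>0$ such that the following holds for $n\ge C$. Draw $m=\lfloor cn\rfloor$ independent Bernoulli$(1/2)$ assignments, and let $P$ be the uniform design on this list. With probability at least $1-Ce^{-n/C}$ over the list:*

1. *all propensity scores under $P$ are positive;*
2. *the H-T estimator with these scores has variance at most $C\|y\|_2^2/n^2$ for every $y$;*
3. *the pair $(P,\hat\theta_{HT})$ is uniformly admissible.*

The list is part of the design, and all risks are computed with the list held fixed.

## 7. Implications for Practitioners

*Choosing a strategy under interference:* On large bounded-degree networks, requiring exact unbiasedness and uniform admissibility costs no first-order precision relative to any root-$n$ linear strategy. For the same reason, these requirements do not single out a procedure. The choice must rest on which outcome patterns are plausible.

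*Fixing exposure counts:* A fixed count is neither necessary nor sufficient once the design may vary, by Remark 3 and Theorem 6.2(b). Theorem 6.1 gives a condition that can be checked instead. Without interference, (3) requires changing the assignment probability of only one randomly chosen unit.

## 8. Discussion

We have shown that unbiased, uniformly admissible strategies exist on every network, and that under bounded degrees they are asymptotically complete for root-$n$ linear strategies.

The results have limits. The exposure model is assumed known, and admissibility refers to unrestricted real outcomes. For a nonlinear reference strategy, Theorem 5.1 matches its quadratic risk bounds rather than its pointwise risk. We have not optimized the dependence on $\Delta$. Some such dependence is to be expected, since unbiasedness can change the minimax rate on networks with a dense core (Karwa and Airoldi, 2026).

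Two questions remain. One is whether the guarantee of Theorem 5.1 can be reached in polynomial time. The other is whether the resulting strategies can be chosen to support asymptotically normal inference.

## Appendix A: Missing proofs from Section 3

Write $b(\Gamma)=\inf_{w\in\mathcal W}\|w-\mathbf 1\|_\Gamma^2$, and let $\phi_\Gamma$ be the $N(0,\Gamma)$ density.

### A.1. Two lemmas

**Lemma A.1.** *Fix $\gamma>0$. There is a function $\eta=\eta(h)$, depending only on $\gamma$ and $N$, which is $O(h^a)$ as $h\to0$ for every $a$ and has the following property. Let $\Gamma\succeq\gamma I$ and $y_0\in\mathbb R^N$. Let $\mu$ be the law on $y_0+h\mathbb Z^N$ with masses proportional to $\phi_\Gamma$. Whenever $\eta\le1$:*

*(a) $\int(u^\top y)^2d\mu\le(1+\eta)\|u\|_\Gamma^2$ for every $u$;*

*(b) $\mu\{y_0\}\ge h^N\phi_\Gamma(y_0)/2$;*

*(c) every strategy has $\int R\,d\mu\ge(1-\eta)b(\Gamma)$.*

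*Proof.* For a Schwartz function $f$, Poisson summation gives
$$h^N\sum_{y\in y_0+h\mathbb Z^N}f(y)=\sum_{\xi\in(2\pi/h)\mathbb Z^N}\hat f(\xi)e^{\mathrm i\xi^\top y_0}.$$
Normalize $\|u\|_\Gamma=1$ and put $s=\xi^\top\Gamma\xi$. The transforms of $\phi_\Gamma$, $(u^\top y)\phi_\Gamma$ and $(u^\top y)^2\phi_\Gamma$ are
$$e^{-s/2},\qquad-\mathrm i(u^\top\Gamma\xi)e^{-s/2},\qquad\{1-(u^\top\Gamma\xi)^2\}e^{-s/2}.$$
Since $(u^\top\Gamma\xi)^2\le s$, each has modulus at most $(1+s)e^{-s/2}\le4e^{-s/4}$. The three lattice sums therefore differ from $1,0,1$ by at most
$$\kappa=4\sum_{x\in\mathbb Z^N\setminus\{0\}}e^{-\gamma\pi^2\|x\|_2^2/h^2}.$$
Set $\eta=4\kappa$. This gives (a), (b), and $\operatorname{Var}_\mu(u^\top y)\ge(1-\eta)\|u\|_\Gamma^2$.

Now condition on $y_S$. After subtracting their Gaussian conditional mean, the remaining coordinates have a law of the same form on a shifted lattice. Its matrix is a Schur complement of $\Gamma$, which is again at least $\gamma I$. The variance bound gives
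$$\operatorname{Var}_\mu(\mathbf 1^\top y\mid y_S)\ge(1-\eta)\min_{w\in\mathbb R^S}\|w-\mathbf 1\|_\Gamma^2,$$
because the minimum is the Gaussian conditional variance.

In branch $\omega$, condition on $y_{S(\mathbf z_\omega)}$, which determines $q_\omega$ and $\delta_\omega$. This branch contributes at least $(1-\eta)b(\Gamma)\int q_\omega\,d\mu$. Summing over $\omega$ proves (c). All integrals are countable sums, so measurability is not needed. □

Let $\mathcal M$ be the set of symmetric matrices $A$ with $A\succeq M(W)$ for some linear strategy $W$. Define $\mathcal M_u$ in the same way using unbiased linear strategies.

**Lemma A.2.** *Both sets are closed and convex. If a symmetric matrix $A$ is not in $\mathcal M$, then $\operatorname{tr}(\Gamma A)<b(\Gamma)$ for some $\Gamma\succ0$.*

*Proof.* Mixing strategies gives convexity. For closedness, suppose $M(W_\nu)\preceq A_\nu\to A$. By averaging within assignments, we may assume $W_\nu$ takes one value $w_{\nu,\mathbf z}$ per assignment, with probability $p_{\nu,\mathbf z}$.

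Second moments are bounded. So along a subsequence, $p_{\nu,\mathbf z}\to p_{\mathbf z}$, and $w_{\nu,\mathbf z}$ converges whenever $p_{\mathbf z}>0$. These limits define a linear strategy $W$. The discarded terms contribute positive semidefinite matrices to $M(W_\nu)$, so $M(W)\preceq A$. Their contribution to the mean vanishes, since
$$p_{\nu,\mathbf z}\|w_{\nu,\mathbf z}\|_2\le\left(p_{\nu,\mathbf z}\,\mathbb E\|W_\nu\|_2^2\right)^{1/2}.$$
Thus unbiasedness is preserved as well.

If $A\notin\mathcal M$, strict separation gives a symmetric $\Gamma$ with $\operatorname{tr}(\Gamma A)<\inf_{M\in\mathcal M}\operatorname{tr}(\Gamma M)$. The set $\mathcal M$ is stable under adding positive semidefinite matrices, so $\Gamma\succeq0$ and the infimum equals $b(\Gamma)$. Adding a small multiple of $I$ to $\Gamma$ preserves the strict inequality. □

### A.2. Proof of Theorem 3.1

Let $\tau$ be the minimum in the statement, and put $\Gamma_t=\Sigma+tvv^\top$. We first show that
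$$b(\Gamma_t)\ge\tau-C/t\quad\text{for large }t.\tag{4}$$
Fix $S=S(\mathbf z)$. If $v_S=0$, then $\|w-\mathbf 1\|_{\Gamma_t}^2\ge t$ on $\mathbb R^S$. Otherwise,
$$g(x)=\min\{\|w-\mathbf 1\|_\Sigma^2:w\in\mathbb R^S,\ v^\top w=1+x\}$$
is a convex quadratic polynomial with $g(0)\ge\tau$. Hence $g(x)+tx^2\ge\tau-g'(0)^2/(4t)$. There are finitely many sets $S$, so (4) follows.

Let $R$ be the risk of $W$, and suppose another strategy has $R'\le R$. Fix $y_0$, and apply Lemma A.1 with $\Gamma_t$ and $\gamma=\lambda_{\min}(\Sigma)$. Every value of $W$ has $\|w-\mathbf 1\|_{\Gamma_t}^2=\tau$. Therefore
$$\{R(y_0)-R'(y_0)\}\,\mu\{y_0\}\le\int(R-R')\,d\mu\le2\eta\tau+C/t .$$

We have $\Gamma_t^{-1}\preceq\Sigma^{-1}$ and $\det\Gamma_t=(1+tv^\top\Sigma^{-1}v)\det\Sigma$. So $\mu\{y_0\}\ge c\,h^Nt^{-1/2}$, with $c>0$ independent of $h$ and $t\ge1$. Taking $t=h^{-2N-2}$ gives $R(y_0)-R'(y_0)=O(h)$. Let $h\to0$. □

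### A.3. Proof of Theorem 3.2

Since $R\ge0$, we have $A\succeq0$. For any $\Gamma\succ0$, parts (a) and (c) of Lemma A.1 give $(1-\eta)b(\Gamma)\le(1+\eta)\operatorname{tr}(\Gamma A)$. Letting $h\to0$ yields $b(\Gamma)\le\operatorname{tr}(\Gamma A)$. By Lemma A.2, $A\in\mathcal M$. □

## Appendix B: Missing proofs from Section 4

### B.1. Proof of Theorem 4.1

All norms and inner products in this proof are taken with respect to $\Sigma$.

*Step 1: the minimizers.* The convex hull of the unit vectors in $\mathcal W$ is a compact symmetric body with nonempty interior. Its gauge at $\mathbf 1$ is
$$m=\min\Big\{\sum_s\|x_s\|:\ x_s\in\mathcal W\setminus\{0\},\ \sum_sx_s=\mathbf 1\Big\},$$
where the sums are finite. A supporting hyperplane gives a vector $\ell$ with
$$\ell^\top\mathbf 1=m,\qquad|\ell^\top w|\le\|w\|\quad\text{for all }w\in\mathcal W.\tag{5}$$
Every unbiased $W$ therefore satisfies
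$$\mathbb E\|W\|^2\ge(\mathbb E\|W\|)^2\ge(\mathbb E\,\ell^\top W)^2=m^2 .$$
Equality is attained by taking $mx_s/\|x_s\|$ with probability $\|x_s\|/m$, for an optimal decomposition.

For unbiased $W$, $\operatorname{tr}\{\Sigma M(W)\}=\mathbb E\|W\|^2-\|\mathbf 1\|^2$. So minimizers exist, and each satisfies
$$\|W\|=\ell^\top W=m\ \text{ almost surely},\qquad\tau=m^2-\|\mathbf 1\|^2 .$$
Here $\tau>0$ because $\mathbf 1\notin\mathcal W$.

*Step 2: the transformation.* We have $L\ge1/2$ and $\mathbb EL(W)=1$, so $W^*$ is a linear strategy. Its definition gives $\mathbb EW^*=\mathbb EW=\mathbf 1$ and (1).

Put $v=(m\ell-\Sigma\mathbf 1)/\tau$. Then $v^\top\mathbf 1=1$. Expanding $\|W-\mathbf 1\|^2$ gives
$$L(W)=\frac{m^2-\langle\mathbf 1,W\rangle}{\tau}=v^\top W.\tag{6}$$
Hence $v^\top W^*=1$.

*Step 3: admissibility.* Let $w\in\mathcal W$ satisfy $v^\top w=1$, and put $r=w-\mathbf 1$. Then $m\ell^\top w=m^2+\langle\mathbf 1,r\rangle$. Substituting in $(\ell^\top w)^2\le\|w\|^2$ gives
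$$m^2+2\langle\mathbf 1,r\rangle+\frac{\langle\mathbf 1,r\rangle^2}{m^2}\le\|\mathbf 1\|^2+2\langle\mathbf 1,r\rangle+\|r\|^2 .$$
Equivalently,
$$r^\top\widetilde\Sigma r\ge\tau,\qquad\text{where }\widetilde\Sigma=\Sigma-m^{-2}\Sigma\mathbf 1\mathbf 1^\top\Sigma .$$
Equality holds whenever $\ell^\top w=\|w\|$, and so at every value of $W^*$. Since $\|\mathbf 1\|<m$, the Cauchy–Schwarz inequality gives $\widetilde\Sigma\succ0$. Theorem 3.1 applies with $\widetilde\Sigma$ and $v$. □

### B.2. Proof of Theorem 4.2

Put $M_0=M(W)\ne0$ and fix $a\in(0,1)$. Weak admissibility implies $(1-a^2)M_0\notin\mathcal M$. By Lemma A.2 and rescaling, there is $\Gamma\succ0$ with
$$\operatorname{tr}(\Gamma M_0)=1,\qquad b(\Gamma)\ge1-a^2 .$$

Consider the finite convex function
$$F(M)=\operatorname{tr}(\Gamma M)+a\,\lambda_{\max}(M-M_0).$$
It is coercive on the closed convex set $\mathcal M_u$, so it has a minimizer $M_1$ there. Since $F(M_1)\le F(M_0)=1$ and $\operatorname{tr}(\Gamma M_1)\ge1-a^2$, we get
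$$M_1\preceq M_0+aI.\tag{7}$$

At a minimizer of a finite convex function over a convex set, some subgradient defines a linear function that is also minimized there (Rockafellar, 1970, Theorem 27.4). Subgradients of $\lambda_{\max}$ are positive semidefinite with trace one. Thus $M_1$ minimizes $\operatorname{tr}(\Sigma M)$ over $\mathcal M_u$ for some
$$\Sigma=\Gamma+aB,\qquad B\succeq0,\quad\operatorname{tr}B=1 .$$
Because $\Sigma\succ0$, we have $M_1=M(W_1)$ for an unbiased strategy $W_1$. Apply Theorem 4.1 to $W_1$ and $\Sigma$.

In that theorem, $\tau\le\operatorname{tr}(\Sigma M_0)\le1+a\lambda_{\max}(M_0)$. Also $\|W_1-\mathbf 1\|_\Sigma^2\ge b(\Gamma)\ge1-a^2$. Consequently
$$L(W_1)\ge L_a:=\frac12\left(1+\frac{1-a^2}{1+a\lambda_{\max}(M_0)}\right).$$
By (1) and (7),
$$M(W^*)+\mathbf 1\mathbf 1^\top\preceq L_a^{-1}\left(M_0+aI+\mathbf 1\mathbf 1^\top\right).$$
Since $L_a\to1$ as $a\to0$, a small enough $a$ proves the theorem. □

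## Appendix C: Missing proofs from Section 5

By homogeneity we assume $\|y\|_\infty\le1$ in the risk bounds. We write $\mathbf Z$ for the assignment that accompanies $W$. All additional randomization is independent of $(\mathbf Z,W)$.

### C.1. Proof of Lemma 5.1

Let $u=\mathbb EW$. Both $\operatorname{Cov}(W)$ and $(u-\mathbf 1)(u-\mathbf 1)^\top$ are at most $A$. In particular $\|u-\mathbf 1\|_2^2\le\rho$, so the set $B=\{k:u_k<1/2\}$ has at most $4\rho$ elements.

Let $T$ consist of the cells of all units within distance two of a unit with a cell in $B$. Then $B\subseteq T$ and $|T|\le8\Delta^2\rho$. Put $\bar W_k=W_k/u_k$ for $k\notin B$, and $\bar W_k=0$ for $k\in B$.

Outside $T$, use the weights $\bar W$. If $B$ is nonempty, toss a fair coin to determine the weights on $T$.

- On tails, run $\mathbf Z$ and use $2\bar W$ on $T$.
- On heads, choose $U$ uniformly from $B$. Change $\mathbf Z$ on the closed neighborhood of its unit so that $U$ is revealed. Give weight $2|B|$ to $U$ and zero to the rest of $T$.

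No cell outside $T$ is affected by the change of assignment, so this is a linear strategy. Every weight has mean one.

Put $\bar y_k=y_k/u_k$ off $B$ and $\bar y_k=0$ on $B$. The estimate of $n\theta$ is
$$W^\top\bar y\;\pm\;W^\top\bar y_T\;+\;2|B|\,I\{\text{heads}\}\,y_U,$$
with the plus sign on tails. We bound the standard deviation of each term.

For every $k$, $|\bar y_k-y_k|\le2|u_k-1|$. So the first term has standard deviation at most
$$\sqrt{y^\top Ay}+\sqrt\rho\,\|\bar y-y\|_2\le\sqrt{y^\top Ay}+2\rho .$$
Since $\|\bar y\|_\infty\le2$, the second has $L^2$ norm at most
$$|\mathbf 1^\top\bar y_T|+\sqrt\rho\,\|\bar y_T\|_2\le2|T|+2\sqrt{\rho|T|}\le22\Delta^2\rho .$$
The third has $L^2$ norm at most $\sqrt2|B|\le6\rho$. Adding the three bounds proves the lemma. □

### C.2. Proof of Lemma 5.2

Let $o$ be the chosen unit. Let $B_r$ be the ball of radius $r$ around $o$, and $K_r$ the set of its cells, so that $K=K_6$.

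Say that two cells *conflict* if no assignment reveals both. Choose a maximal set $C$ of pairwise conflicting cells that contains both cells of $o$. Put $g=|C|\ge2$. Cells whose units have disjoint closed neighborhoods do not conflict, so $C\subseteq K_2$. By maximality, every $k\in K_4\setminus C$ can be revealed together with some $c(k)\in C$.

*Construction.* Draw $J$ uniformly from $C$ and, independently, $U$ uniformly from $K_4$. Let $E$ be the event that $U\notin C$ and $c(U)=J$. Then $P(E)\le1/g\le1/2$. Always give weight $g$ to $J$, and keep the weights $W$ outside $K_6$.

- On $E$, change $\mathbf Z$ on $B_5$ so that $J$ and $U$ are both revealed. Give weight $g|K_4|$ to $U$, and zero to $K_6\setminus\{J,U\}$.
- Off $E$, change $\mathbf Z$ on $B_3$ so that $J$ is revealed. Give weight zero to $K_4\setminus\{J\}$, and use $W/P(E^c)$ on $K_6\setminus K_4$.

The first change affects only cells in $K_6$, and the second only cells in $K_4$. The resulting vector $W^\circ$ therefore lies in $\mathcal W$. Each of its coordinates has mean one.

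*Risk.* For a random $\zeta$ with $|\zeta|\le1$,
$$(W^\circ-W)^\top y=g\,y_J+I_E\,g|K_4|\,y_U-W^\top y_{K_4}+\zeta\,W^\top y_{K_6\setminus K_4}.$$
The four terms have $L^2$ norms at most $q$, $q^{3/2}$, $|K_4|+\beta$ and $|K_6\setminus K_4|+\beta$. Their sum is at most $3q^{3/2}+2\beta$.

*Weak admissibility.* Suppose a strategy has risk at most $cR^\circ$. By Theorem 3.2, some linear $W'$ has $M(W')\preceq cM(W^\circ)$.

The risk $R^\circ$ vanishes at $y=\mathbf 1_C$. Hence $\sum_{k\in C}W'_k=g$ almost surely. At most one coordinate of $W'$ in $C$ is nonzero, so that coordinate equals $g$. It follows that
$$\sum_{k\in C}M(W')_{kk}=(g-1)^2+(g-1)=\sum_{k\in C}M(W^\circ)_{kk}>0 .$$
Therefore $c\ge1$. □

### C.3. Proof of Theorem 5.1 and Corollary 1

Apply in turn Theorem 3.2, Lemma 5.1, Lemma 5.2, and Theorem 4.2 with $\varepsilon=1/N$. The last step adds at most $1$ to the square root of the risk. In Lemma 5.2 we have $q\le2\Delta^6$ and $\beta\le\sqrt{\rho q}+30\Delta^2\rho$. Using $2\sqrt{\rho q}\le\rho+q$, the total increase is at most
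$$90\Delta^2\rho+3q^{3/2}+2\sqrt{\rho q}+1\le91\Delta^2\rho+12\Delta^9 .$$
Dividing by $n$ gives (2).

For an unbiased linear strategy, skip the first two steps. Then $\beta\le\sqrt{\rho q}$, which gives the second constant.

For the corollary, square (2) and use $y^\top Ay\le2n\rho$. □

## Appendix D: Missing proofs from Section 6

### D.1. Proof of Theorem 6.1

Take $\Sigma=\operatorname{diag}(\lambda_k\pi_k^2)$. By assumption, the maximum of $\sum_{k\in S(\mathbf z)}\lambda_k$ equals $\sum_k\lambda_k\pi_k$.

Let $W'$ be unbiased and put $\pi'_k=P(W'_k\ne0)$. Then $\sum_k\lambda_k\pi'_k\le\sum_k\lambda_k\pi_k$. By Cauchy–Schwarz, $\mathbb E(W'_k)^2\ge1/\pi'_k$. Hence
$$\mathbb E\|W'\|_\Sigma^2\ge\sum_k\frac{\lambda_k\pi_k^2}{\pi'_k}\ge\sum_k\lambda_k(2\pi_k-\pi'_k)\ge\sum_k\lambda_k\pi_k .$$
The H-T weights $W$ attain equality, so Theorem 4.1 applies to them.

In (6) we have $m^2=\sum_{k\in S(\mathbf Z)}\lambda_k$ and $\langle\mathbf 1,W\rangle_\Sigma=\sum_{k\in S(\mathbf Z)}\lambda_k\pi_k$. Also $\tau=\sum_k\lambda_k\pi_k(1-\pi_k)$. This gives the stated $L$. Under the final condition $L$ is constant, and so equals one. □

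### D.2. Proof of Theorem 6.2

Both positive statements follow from Theorem 6.1 with $\lambda_k=1$. Its proof applies unchanged to sampling.

*Part (a).* The error in estimating $n\theta$ is
$$\sum_i(Z_i-p)\left(\frac{y_{(i,1)}}p-\frac{y_{(i,0)}}{1-p}\right).$$
Keep the estimator, and multiply the design probabilities by $1+t\sum_i(z_i-p)$. For small $|t|$ this is a design. Under it, $\mathbb E(Z_i-p)(Z_{i'}-p)=0$ for $i\ne i'$, and
$$\mathbb E(Z_i-p)^2=p(1-p)\{1+t(1-2p)\}.$$
The risk is multiplied by $1+t(1-2p)$. If $p\ne1/2$, one sign of $t$ makes this factor less than one.

*Part (b).* Suppose the H-T strategy $W$ is weakly admissible. By Lemma A.2 there are $\Gamma_\nu\succ0$ with $\operatorname{tr}\{\Gamma_\nu M(W)\}=1$ and $b(\Gamma_\nu)\to1$.

The values of $W-\mathbf 1$ span $\pi^\perp$ and have positive probabilities. So the restrictions of the forms $\Gamma_\nu$ to $\pi^\perp$ are bounded. Take a subsequential limit, and multiply coordinate $k$ by $\pi_k$.

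We obtain a quadratic form $Q$ on the vectors with sum zero. It satisfies $\mathbb EQ(\mathbf 1_S-\pi)=1$. It also satisfies $Q(x-\pi)\ge1$ whenever $x$ has sum $s$ and at most $s$ nonzero entries. Thus every $\mathbf 1_S$ with $|S|=s$ is a minimizer. Writing $Q(\cdot,\cdot)$ for the associated bilinear form,
$$Q(\mathbf 1_S-\pi)=1,\qquad Q(\mathbf 1_S-\pi,\,e_i-e_j)=0\quad\text{for }i,j\in S.\tag{8}$$

For distinct $i,j,k,l$, choose $s-2$ further indices. Add one of $i,j$ and one of $k,l$ to form four samples. The alternating sum of the first identity in (8) over these samples gives
$$Q(e_i-e_j,\,e_k-e_l)=0 .$$
It follows that $a_i=Q(e_i-e_j,e_i-e_k)$ does not depend on the distinct indices $j,k\ne i$, and that $Q(e_i-e_j)=a_i+a_j$. These values determine the form, so $Q(x)=\sum_ia_ix_i^2$.

The first identity in (8) now shows that $a_i(1-2\pi_i)$ is constant in $i$. The second shows that $a_i(1-\pi_i)$ is constant. Hence $a_i$ is constant, and it is nonzero because $Q\ne0$. So $\pi_i$ is constant. □

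### D.3. Proof of Theorem 6.3

Let $\mathbf Z_1,\dots,\mathbf Z_m$ be the list and $S_s=S(\mathbf Z_s)$. For a cell $k$, define its *row* $x_k\in\{0,1\}^m$ by $(x_k)_s=I\{k\in S_s\}$. A Bernoulli$(1/2)$ assignment reveals each cell with probability at least $p_0=2^{-\Delta}$. Choose greedily a set $I_0$ of at least $n/\Delta^2$ units with disjoint closed neighborhoods. The pairs of rows of these units are independent.

*Step 1: positivity and variance.* By Hoeffding's inequality, all list propensities $\pi_k$ are at least $p_0/2$, except with probability $2ne^{-mp_0^2/2}$.

Let $X$ be the $m\times N$ matrix of revelation indicators, centered at their Bernoulli means. For unit vectors $\alpha,u$, the variable $\alpha^\top Xu$ is a centered function of $mn$ independent treatments. Its squared bounded differences sum to at most $2\Delta^2$. The inequality of McDiarmid (1989) gives
$$P(\alpha^\top Xu>t)\le e^{-t^2/\Delta^2}.$$
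Take $t=3\Delta\sqrt n$ and $1/4$-nets of the two unit spheres, of sizes at most $9^m$ and $9^{2n}$. For $m\le n$, we get $\|X\|_{op}\le6\Delta\sqrt n$ except with probability $e^{-2n}$.

A variance is at most the second moment about any other center. On the two events above, therefore,
$$R(y)\le\frac{\|X\|_{op}^2}{m}\sum_k\frac{y_k^2}{\pi_k^2}\le\frac{144\Delta^2n}{p_0^2\,m}\|y\|_2^2 .$$

*Step 2: two properties of the list.* We claim that, except with exponentially small probability:

- (A) for every $\alpha\in\mathbb R^m$ with at least two nonzero entries, some $i\in I_0$ has $\alpha^\top x_{(i,1)}\ne0$ and $\alpha^\top x_{(i,0)}\ne0$;
- (B$_s$), for each $s\le m$: for every $\alpha\ne0$ with $\alpha_s=0$, some $i\in I_0$ has $\alpha^\top x_{(i,1)}\ne0$ and $(i,0)\in S_s$.

Call such a unit a *witness* for $\alpha$. For fixed $\alpha$, each unit is a witness with probability at least $p_0^2$.

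For (B$_s$), the two requirements are independent, and each has probability at least $p_0$. For (A), choose $\alpha_s,\alpha_t\ne0$ and condition on the other assignments. Consider the four outcomes in which $D_i(\mathbf Z_s)$ and $D_i(\mathbf Z_t)$ lie in $\{d_0,d_1\}$. Each has probability at least $p_0^2$. The sum $\alpha^\top x_{(i,1)}+\alpha^\top x_{(i,0)}$ is the same in all four, while its first term takes at least three values. So in some outcome both terms are nonzero.

Now suppose one of these $m+1$ properties fails at $\alpha$. Among the rows of units in $I_0$ that are orthogonal to $\alpha$, choose a basis of their span. It has at most $m$ members. Choose a vector $\alpha^*$ covered by the same property and orthogonal to this basis, using a fixed rule that depends only on those rows. Every row of $I_0$ orthogonal to $\alpha$ is orthogonal to $\alpha^*$, so $\alpha^*$ has no witness either.

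For a fixed set of row indices, $\alpha^*$ is independent of the rows of at least $|I_0|-m$ other units. The total failure probability is therefore at most
$$(m+1)\sum_{r\le m}\binom{2|I_0|}{r}(1-p_0^2)^{|I_0|-m}.$$
This is exponentially small in $n$ when $m=\lfloor cn\rfloor$ and $c=c(\Delta)$ is small enough.

*Step 3: uniform admissibility.* Let $w_s$ be the H-T weight vector of $\mathbf Z_s$, and put $r_s=w_s-\mathbf 1$. Then $\sum_sr_s=0$. Put
$$O_s=\{(i,1):(i,0)\in S_s\}.$$
By (B$_s$), the vectors $w_t$ with $t\ne s$ are linearly independent when restricted to $O_s$. So there is $g_s\in\mathbb R^{O_s}$ with $w_t^\top g_s=-1$ for all $t\ne s$. Also $w_s^\top g_s=0$. Define
$$\tau=1-\frac1m,\qquad v=-\frac1{m\tau}\sum_sg_s,\qquad f_s=g_s+\tau v .$$
Direct calculation gives
$$v^\top w_s=v^\top\mathbf 1=1,\qquad\sum_sf_s=0,\qquad r_t^\top f_s=I\{s=t\}-\frac1m .$$

Let $\Pi$ be the orthogonal projection onto the complement of $\operatorname{span}(r_s)$. For $H>0$, set
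$$\Sigma=\sum_sf_sf_s^\top+H\,\Pi .$$
This matrix is positive definite. Indeed, a null vector must have the form $\sum_s\alpha_sr_s$ and be orthogonal to every $f_s$. That forces all $\alpha_s$ to be equal, so the vector is zero. Moreover,
$$\Sigma r_s=g_s+\tau v,\qquad\|r_s\|_\Sigma^2=\tau .$$

Consider any revealed set $S=S(\mathbf z)$.

If $S\supseteq S_s$ for some $s$, then $S\cap O_s=\emptyset$, so $(\Sigma r_s)_S=\tau v_S$. This is the first-order condition for $w_s$ to minimize $\|w-\mathbf 1\|_\Sigma^2$ over $\{w\in\mathbb R^S:v^\top w=1\}$. The minimum is $\tau$.

If $S$ contains no $S_s$, then $\mathbb R^S$ does not meet the affine hull of the $w_s$. This holds because, by (A), the only points of that hull in $\mathcal W$ are the $w_s$ themselves. Disjoint affine subspaces are at positive distance, so $\|\Pi(w-\mathbf 1)\|_2$ is bounded away from zero on $\mathbb R^S$. For large $H$, we get $\|w-\mathbf 1\|_\Sigma^2>\tau$ on all such $\mathbb R^S$.

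Thus every $w_s$ satisfies the condition of Theorem 3.1. □
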